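\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{On the Number of Steps of the Non-Greedy Algorithm for $L_1$-Norm PCA: A Superpolynomial Lower Bound on Gaussian Data and a Polynomial-Step Variant}
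\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-greedy algorithm (NGA) for $L_1$-norm PCA is known to stop in finitely many steps. We show that this number is not polynomially bounded, even for random data. For a standard Gaussian data matrix of size polynomial in the projection dimension $K$, with probability tending to one there is an open set of initial points from which NGA takes at least $2^{K^c}$ steps, where $c>0$ is an absolute constant. No tie and no loss of rank occurs during these steps. Thus the smoothed complexity of NGA is superpolynomial at every noise level, in contrast to that of the $k$-means method.

We then add one trial sign flip to each iteration. For every $K$ and without rank assumptions, the modified algorithm stops at an exact local maximizer after at most $Kn^2/4$ updates on $n$ samples of equal length. Its smoothed complexity is polynomial in all parameters.
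\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is sensitive to outliers because it squares the coordinates of the projected samples. $L_1$-norm PCA adds their absolute values instead. For data $X=[\bx_1,\dots,\bx_n]\in\R^{d\times n}$ and projection dimension $K$, it solves
\begin{equation}\label{prob}
F^{\max}:=\max\ F(U):=\|X^\top U\|_1\quad{\rm s.t.}\quad U\in\R^{d\times K},\ U^\top U=I .
\end{equation}
The problem is NP-hard \cite{MT,MKP}. It can be solved in polynomial time for fixed $d$ \cite{MKP}, and approximated within a constant factor by semidefinite programming \cite{MT,NRV}.

In practice local methods are used. Kwak \cite{Kwak} gave a fixed-point iteration for $K=1$, and Nie et al.\ \cite{Nie} extended it to all $K$ as the non-greedy algorithm (NGA). Finite termination was proved for bit flipping in \cite{MKCP} and for a kernel iteration with $K=1$ in \cite{KK}. Wang, Liu and So \cite{WLS} proved linear convergence of a proximal and extrapolated version of NGA, called PAMe, and noted that the rate of NGA itself was unknown. Yang \cite{Yang} then showed that NGA finds a first-order optimal point within $\lceil F^{\max}/\tau_0\rceil$ steps. Here $\tau_0$ is the smallest nonzero value of $|\bx_i^\top\bu_j|$ along the run. The related bounds in \cite{Yang} for proximal variants certify optimality only when the proximal parameter is below a threshold of the same kind.

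Since $\tau_0$ depends on the run, these results do not say whether NGA is efficient. Slow behavior on specially built data would be no surprise. The closely related $k$-means method can take exponentially many steps \cite{Vattani}. However, after a small Gaussian perturbation of the data, its expected number of steps from the worst initial point is polynomial, for any number of clusters \cite{AMR}. In the language of \cite{ST}, it has polynomial smoothed complexity. It is natural to expect the same of NGA, and to expect $1/\tau_0$ to be polynomial on random data. We show that both expectations fail. The results are as follows.

1. On standard Gaussian data, NGA has runs of length $2^{K^c}$ with high probability (Theorem \ref{th:main}). This happens in the regime $d\ge n\ge K$ discussed in \cite{Yang}, and the full-rank assumption of \cite{Yang} holds during these steps.

2. Consequently NGA has superpolynomial smoothed complexity, and $\tau_0$ can be superpolynomially small on random data. The lower bound passes to PAMe and to the proximal variants of \cite{Yang} when their parameters are small enough (Corollary \ref{cor}).

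3. A variant with one trial flip per iteration, called F-NGA, stops at a local maximizer. Its number of steps is bounded in terms of $n$, $K$ and the lengths of the samples alone, and its smoothed complexity is polynomial (Theorem \ref{th:upper}).

Table \ref{tab} compares the bounds.

\begin{table}[htbp]
\centering\small
\caption{\label{tab}Number of steps from the worst initial point.}
\begin{tabular}{lllll}
\toprule
Algorithm & $K$ & Data & Steps & Reference\\
\midrule
NGA & any & any & $\le\lceil F^{\max}/\tau_0\rceil$ & \cite{Yang}\\
NGA & $1$ & Gaussian, $d\ge n^{1.1}$ & $O(n)$ & Remark \ref{rmk:K1}\\
NGA & large & Gaussian, as in Thm.\ \ref{th:main} & $\ge 2^{K^c}$ & Thm.\ \ref{th:main}\\
F-NGA & any & equal lengths & $\le Kn^2/4$ & Thm.\ \ref{th:upper}\\
F-NGA & any & perturbed with variance $\sigma^2$ & $O(Kn^3(1+\frac1{d\sigma^2}))$ & Thm.\ \ref{th:upper}\\
\bottomrule
\end{tabular}
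\end{table}

The lower bound is proved by finding a slow threshold network inside the random data. A step of NGA can change many signs and still gain almost nothing, if the resulting change in the subgradient is nearly normal to the Stiefel manifold. This requires many equations among inner products to hold with exponential accuracy. Individual Gaussian samples do not satisfy them, but suitable signed sums of samples do, and the initial point selects these sums.

Several ingredients have precedents. Exponentially long runs of symmetric threshold networks were constructed in \cite{HL,GM}, and a chain in which each gadget runs the next one twice was used in \cite{Vattani}. We need a new network because the polar decomposition permits only special weights. The use of second moments to find accurate signed sums goes back to random number partitioning \cite{KKLO}. A superpolynomial smoothed lower bound for a different local search, with designed mean weights, is given in \cite{MS}. Single flips for $L_1$-norm PCA are taken from \cite{MKCP}.

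Section \ref{sec:pre} collects the tools. Section \ref{sec:lower} proves the lower bound, Section \ref{sec:upper} analyzes F-NGA, and Section \ref{sec:con} concludes.

\emph{Notation.} Vectors are bold, and $\be_k$ is a coordinate vector. The Euclidean, Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The feasible set of \eqref{prob} is $\st(d,K)$, and $\bu_j$ is the $j$-th column of $U$. The function $\sgn$ acts entrywise, with $\sgn(0)=0$. We write $\oplus$ for a block diagonal sum and $[m]=\{1,\dots,m\}$.

\section{Preliminaries}\label{sec:pre}

\subsection{Polar decomposition and optimality conditions}

For $C\in\R^{d\times K}$, let $\PD(C)$ denote any maximizer $U$ of $\langle C,U\rangle$ over $\st(d,K)$. Then $C=UH$ with $H\succeq0$ and $\tr H=\|C\|_*$. If $C$ has rank $K$, the maximizer is unique and equals $C(C^\top C)^{-1/2}$; see \cite{Higham}. As in \cite{Yang}, $U$ is a \emph{FOC point} (it meets the first-order optimality criteria) if $U=\PD(XS)$ for some subgradient $S$ of $\|\cdot\|_1$ at $X^\top U$.

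\subsection{Signed sums of Gaussian matrices}

If $G\in\R^{d\times k}$, $k\le d$, has independent $N(0,1/d)$ entries, then by \cite[Theorem II.13]{DS},
\begin{equation}\label{eq:orth}
\|G^\top G-I\|_2\le 8\sqrt{k/d}\quad\text{with probability at least }1-2e^{-k/2}.
\end{equation}
The first lemma says that some signed sum hits any set that is not too small.

\begin{lemma}\label{lem:hit}
Let $G_1,\dots,G_N$ be independent matrices of equal size with $r$ columns. Let the rows of $G_t$ be independent $N(0,\Sigma_t)$ vectors, where $\sum_t\Sigma_t=I$ and $\|\Sigma_t\|_2\le\theta$. Put $G(\xi)=\sum_t\xi_tG_t$ for $\xi\in\{\pm1\}^N$. Let $\mathcal S$ have standard Gaussian measure $\mu$, and suppose that $\kappa:=r^2\sqrt\theta\log(1/\mu)\le1$. If events $\mathcal E_\xi\subseteq\{G(\xi)\in\mathcal S\}$ have average probability at least $\alpha\mu$, then at least one of them occurs with probability at least $\alpha^2/(1+O(\kappa))$.
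\end{lemma}

\begin{proof}
Corresponding rows of $G(\xi)$ and $G(\xi')$ have cross-covariance $Q=\sum_t\xi_t\xi'_t\Sigma_t$. Put $\rho=\|Q\|_2$. In an eigenbasis of $Q$, the two matrices consist of independent pairs of standard Gaussians with correlations in $[-\rho,\rho]$. Gaussian hypercontractivity \cite{Nelson,OD} gives $\E f(G(\xi))f(G(\xi'))\le\|f\|_{1+\rho}^2$. Hence
\[
\Pr(\mathcal E_\xi\cap\mathcal E_{\xi'})\le\mu^{2/(1+\rho)}\le\mu^2\mu^{-2\rho}.
\]
For independent uniform $\xi,\xi'$, each $Q_{kl}$ is a Rademacher sum of variance at most $\sum_t(\Sigma_t)_{kk}(\Sigma_t)_{ll}\le\theta$. Since $\rho\le\sum_{k,l}|Q_{kl}|$, convexity and Hoeffding's inequality give
\[
\E\mu^{-2\rho}\le\max_{k,l}\E\exp\big(2r^2\log(1/\mu)|Q_{kl}|\big)\le1+O(\kappa).
\]
Now apply $\Pr(Z>0)\ge(\E Z)^2/\E Z^2$ to the number $Z$ of events that occur.
\end{proof}

If all entries of all the $G_t$ are independent and identically distributed, we regard each $G_t$ as one column, so that $r=1$ and $\theta=1/N$. The next lemma bounds the measure of the sets that we will hit.

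\begin{lemma}\label{lem:gram}
Let $G\in\R^{d'\times k}$ have independent $N(0,1/d)$ entries, and let $\Pi$ be an orthogonal projector of rank $p$, where $d-\sqrt d\le d'-p-k\le d'\le d$. Let $G^*=\Pi G^*$ and $\Gamma=\Gamma^\top$ satisfy $\|G^*\|_F,\|\Gamma-I\|_F\le\rho/\sqrt d$, where $1\le\rho\le\sqrt d/10$. Let $0<\zeta\le1/\sqrt d$. Then the event
\[
\|\Pi G-G^*\|_F+\|G^\top(I-\Pi)G-\Gamma\|_F\le 5(p+k)\zeta
\]
has a probability $\mu$ with $\log(1/\mu)=O\big((p+k)k(\rho^2+\log(1/\zeta))\big)$.
\end{lemma}

\begin{proof}
By Bartlett's decomposition \cite[Theorem 3.2.14]{Muir}, the entries of the Cholesky factor of $G^\top(I-\Pi)G$ are independent. After multiplication by $\sqrt d$, those below the diagonal are standard Gaussian, and those on it are $\chi_\nu$ variables with $d-\sqrt d\le\nu\le d$. They are independent of the $pk$ coordinates of $\Pi G$.

Let $I+E$ be the Cholesky factor of $\Gamma$. Then $\|\Gamma-I\|_F\ge\sqrt2\|E\|_F-\|E\|_F^2$, so $\|E\|_F\le\|\Gamma-I\|_F$ by continuity along the segment from $I$ to $\Gamma$. Thus, after scaling, each of the at most $(p+k)k$ variables has a target within $\rho+2$ of its mode. Its density within distance $1$ of this target is at least $e^{-O(\rho^2)}$. Each unscaled variable is therefore within $\zeta$ of its target with probability at least $\zeta e^{-O(\rho^2)}$. Together these events imply the stated one.
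\end{proof}

\section{The Non-Greedy Algorithm and a Lower Bound on Gaussian Data}\label{sec:lower}

We use the form of NGA given in \cite{Yang}:
\begin{equation}\label{nga}
\boxed{\ {\rm(NGA)}\qquad S^k=\sgn(X^\top U^k),\qquad U^{k+1}=\PD(XS^k).\ }
\end{equation}

\begin{theorem}[Lower bound for NGA]\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let
\[
K^C\le n\le2^{K^c},\qquad n^{1.1}\le d\le n^{1.4},
\]
and let $X\in\R^{d\times n}$ have independent standard Gaussian entries. With probability $1-o(1)$ as $K\to\infty$, there is a nonempty open set of $U^0\in\st(d,K)$ such that, for all $0\le k\le2^{K^c}$:
\begin{enumerate}
\item $X^\top U^k$ has no zero entry, and $XS^k$ has rank $K$;
\item $F(U^{k+1})>F(U^k)$, and $U^k$ is not a FOC point.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:K1}
These data are almost perfectly conditioned by \eqref{eq:orth}, and with one component they are easy. Indeed, for $K=1$ we have $\langle X(\bs^{k+1}-\bs^k),X\bs^k\rangle\ge0$. Every change of $\bs^k$ thus increases $\|X\bs^k\|^2$ by at least $\|X(\bs^{k+1}-\bs^k)\|^2\ge\lambda_{\min}(X^\top X)$. As $\|X\bs^k\|^2\le n\|X\|_2^2$, there are only $O(n)$ changes.
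\end{remark}

The proof has four parts. We build a slow network, show that a small polar decomposition computes its update, encode its states as sign matrices, and fit the encoding to the data. NGA is invariant under scaling of $X$, so from now on the entries of $X$ have variance $1/d$.

\subsection{A slow network on the edges of a tree}

Consider a tree whose vertex set $\mathcal V$ is split into its two sides $L$ and $R$. A matrix indexed by $\mathcal V$ is \emph{even} if it vanishes between the sides, and \emph{odd} if it vanishes within each side. A \emph{state} $\bs$ assigns a sign to each edge, and $A(\bs)$ is the signed adjacency matrix. Given a level $\ell(v)$ for each vertex, put
\[
\omega=10^{-16},\qquad \omega_{uv}=\omega^{\max\{\ell(u),\ell(v)\}},\qquad\|Q\|_\omega=\max_{u,v}|Q_{uv}|/\omega_{uv}.
\]

\begin{proposition}\label{prop:net}
For each $T\ge1$ there is a tree with $O(T)$ vertices and bounded degrees, whose levels lie in $\{0,\dots,T\}$ and change by at most one along an edge, together with the following objects.
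\begin{enumerate}
\item A symmetric even matrix $\Theta\succeq\diag(\omega^{\ell(v)+1})$, and a symmetric matrix $\Phi_0$ supported on the edges, with $\|\Theta\|_\omega,\|\Phi_0\|_\omega=O(1)$.
\item States $\bs^0,\dots,\bs^{2^{T+2}}$ with $\bs^{k+1}\ne\bs^k$, such that on every edge $uv$,
\begin{equation}\label{eq:net}
s^{k+1}_{uv}\,\Phi(\bs^k)_{uv}\ge\omega\,\omega_{uv},\qquad\text{where }\ \Phi(\bs):=A(\bs)\Theta+\Theta A(\bs)+\Phi_0 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M=10^8$, $\varkappa=6\cdot10^6M$ and $(\sigma_1,\dots,\sigma_8)=(1,1,-1,-1,1,1,-1,-1)$. Note that $\varkappa\omega=0.06$. Take a path $o_0,\dots,o_T$. For $\ell\ge1$, attach to $o_\ell$ leaves $q,y_1,\dots,y_8$. If $1\le\ell<T$, also attach leaves $w_1,\dots,w_M$. The vertex $o_\ell$ and its leaves have level $\ell$.

\emph{The matrix $\Theta$.} Its diagonal entry at $o_\ell$ is $\varkappa\omega^{\ell+1}$. The entries involving leaves of level $\ell$ are given in units of $\omega^\ell$. The diagonal entries at $q,y_k,w_i$ are $10^5M,\,90M,\,6$. The entry at $(w_i,w_{i'})$, $i\ne i'$, is $1$, and the entry at $(w_i,o_{\ell+1})$ is $10^7\omega$. The remaining nonzero entries are listed below, omitting pairs that do not exist when $\ell=T$.
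\[
\begin{array}{lll}
\toprule
\text{pair}&\text{entry}&\text{diagonal used}\\
\midrule
(o_{\ell-1},q)&2\cdot10^5M&(4\cdot10^6M,\ 10^4M)\\
(q,y_k)&200M&(10^4M,\ 4M)\\
(y_k,y_{k+1})&16M&(16M,\ 16M)\\
(y_k,w_i),\ k\text{ odd}&7\sigma_k&(49,\ 1)\\
(y_k,o_{\ell+1}),\ k\text{ even}&\omega\sigma_k&(1,\ \omega^2)\\
(o_{\ell-1},y_8)&-4&(4,\ 4)\\
\bottomrule
\end{array}
\]
The last column completes each entry to a positive semidefinite $2\times2$ block. The other off-diagonal entries are those of $\mathbf z\mathbf z^\top$, where $\mathbf z=\sum_i\be_{w_i}+10^7\omega\,\be_{o_{\ell+1}}$. Summed over all levels, these positive semidefinite matrices use at most $5\cdot10^6M+8$, $9\cdot10^4M$, $85M+5$ and $5$ units of the diagonal at $o_{\ell-1},q,y_k$ and $w_i$. This proves the claims about $\Theta$.

\emph{The dynamics.} Describe an edge by the $0/1$ variable $(1+s_{uv})/2$. At level $\ell$, call the variable of $o_{\ell-1}o_\ell$ by the name $p$, and name each leaf edge after its leaf. Put
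\[
j=\textstyle\sum_iw_i,\qquad I=y_1-y_3+y_5-y_7,\qquad J=y_2-y_4+y_6-y_8,\qquad y_0=1,\quad y_9=0 .
\]
Superscripts $-$ and $+$ refer to levels $\ell-1$ and $\ell+1$, with $j^-=J^-=0$ at level $1$. In $(A\Theta+\Theta A)_{uv}$, the coefficient of $s_{uv}$ is $\Theta_{uu}+\Theta_{vv}$, and that of an adjacent edge $s_{uv'}$ is $\Theta_{vv'}$. We can therefore choose $\Phi_0$ so that the values $\phi$ of $\Phi/(2\omega^\ell)$ on the edges are
\begin{align*}
\phi(p)&=\varkappa(1+\omega)(p-1)+2\cdot10^5M(q-1)+2-4y_8+10^7j^-+J^-,\\
\phi(q)&=(10^5M+\varkappa\omega)q+2\cdot10^5Mp+200M\textstyle\sum_{k=1}^8y_k-1.5\cdot10^5M,\\
\phi(y_k)&=(90M+\varkappa\omega)y_k+200M(q-1)+16M(y_{k-1}+y_{k+1}-1)+4(1-p)\mathbf 1_{k=8}+\psi_k,\\
\phi(w_i)&=j+(5+\varkappa\omega)w_i+7I+10^7\omega p^+-i-5.5 .
\end{align*}
For $\ell<T$, here $\psi_k=8M+7\sigma_kj$ if $k$ is odd, and $\psi_k=\omega\sigma_k(p^+-\frac12)$ if $k$ is even. For $\ell=T$, all $\psi_k=8M$. Clearly $\|\Phi_0\|_\omega=O(1)$.

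Update all variables simultaneously, setting a variable to $1$ exactly when its $\phi$ is positive. Suppose that at each level the ones among the $y_k$, and the ones among the $w_i$, form initial segments. Then $I,J\in\{0,1\}$, and the formulas give the following rules. They preserve this property, and $|\phi|\ge\omega/2$ in every case listed.
\begin{enumerate}
\item[(a)] $q$ copies $p$.
\item[(b)] If $q=0$, all $y_k$ become $0$. If $q=1$, the ones among the $y_k$ remain. If $p=q=1$, only the first zero $y_k$ can change. It becomes $1$ if $k$ is odd or $\ell=T$. Otherwise it becomes $1$ exactly when $p^+=1$ (for $k=2,6$) or $p^+=0$ (for $k=4,8$).
\item[(c)] $j$ becomes $\min\{j+1,M\}$ if $I=1$, and $\max\{j-1,0\}$ if $I=0$.
\item[(d)] If $p=q=1$, then $p$ becomes $0$ exactly when $y_8=1$ and $j^-=0$. If $p=j^-=0$, then $p$ stays $0$. If $q=y_8=J^-=0$, then $p$ is set to $1$ when $j^-\ge j^*:=0.62M$, and it does not leave $0$ when $j^-<j^*$.
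\end{enumerate}

Say that a level is \emph{started} if $p=q=1$ and its other variables, and those of all deeper levels, are $0$. We claim that $y_8$ then first equals $1$ after a finite number $t_\ell\ge2^{T-\ell+3}$ of steps. For $\ell<T$ we also claim that $j=p^+=0$ at that time, and that all deeper levels are zero one step later. They then remain zero until level $\ell$ is started again, because $I=0$ both when all $y_k$ are $1$ and when all are $0$.

By (a) and (d), $p=q=1$ as long as $y_8=0$. Thus $t_T=8$. Let $\ell<T$ and assume the claim for $\ell+1$. First $y_1$ becomes $1$ and $j$ rises. One step after $j=j^*$ we have $p^+=1$. In the next step $y_2=1$ and level $\ell+1$ is started. Then $y_3$ becomes $1$ and $j$ falls to $0$. The variable $p^+$ stays $1$ until both $j=0$ and $y_8^+=1$, and then drops. One step later $y_4=1$ and $q^+=0$. After one more step $y_5=1$ and all deeper levels are zero. The same sequence now repeats with $y_5,\dots,y_8$ in place of $y_1,\dots,y_4$. Hence $t_\ell\ge2t_{\ell+1}$, and the claim follows.

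Let $\bs^0$ be the state in which level $1$ is started. The dynamics is deterministic and reaches a new state at time $t_1\ge2^{T+2}$, so consecutive states differ until then. The bound $|\phi|\ge\omega/2$ gives \eqref{eq:net}.
\end{proof}

\subsection{The network as a polar decomposition}

We now fix the parameters. Let $m$ be a large constant power of two, to be chosen in Lemma \ref{lem:polar}. Let $T$ be a power of two, and let each term of the sequence
\[
T,\quad r,\quad N_1,\quad N_2,\quad\lambda_L,\quad\lambda_R
\]
be the $20$th power of the preceding one. Take the largest $T$ with $\lambda_R^{20}\le K$, and choose $c$ so that $K^c\le T$ for large $K$. Thus $n,d=2^{O(T)}$. The constant $C$ is chosen last, and the exponents in $K^{O(1)}$ do not depend on it. Put $\eps=2^{-T^2}$ and write
\[
Q\doteq Q'\quad\text{if}\quad\|Q-Q'\|_F\le2^{O(T)}\eps^3 .
\]
The next subsection defines a number $h=\sqrt n\,K^{\pm O(1)}$, which depends only on $n$ and $K$.

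Let $\lambda_v$ be $\lambda_L$ or $\lambda_R$ according to the side of $v$. Put $\Lambda=\diag(\lambda_v)$, $\bar\lambda=\sqrt{\lambda_L\lambda_R}$ and
\begin{gather*}
H(\bs)=\Lambda^{1/2}\big(\sqrt m\,I+A(\bs)\big)\Lambda^{1/2}=\sqrt m\,\Lambda+\bar\lambda A(\bs),\\
\Omega=\Big(\Theta-\frac{\bar\lambda}h\Phi_0\Big)^{1/2},\qquad
\Xi=\Big(I-\frac{2\sqrt m}h\Lambda\Big)\Theta,\qquad
\mathcal G=\begin{pmatrix}I+\eps^2\Xi&\eps\Omega\\ \eps\Omega&I\end{pmatrix}.
\end{gather*}
For large $m$ we have $H(\bs)\succeq I$. The square root exists by item 1 of Proposition \ref{prop:net}, since $\bar\lambda/h=o(1)$. The matrix $\Xi$ is symmetric and even.

\begin{lemma}\label{lem:polar}
Let $D=H(\bs^k)\oplus hI$ and $\mathcal R=D(D\mathcal GD)^{-1/2}$. Then $\|\mathcal R-I\|_F\le2^{O(T)}\eps$. The left blocks of $\mathcal R$ satisfy $\mathcal R_{11}\doteq I+\eps^2R'$ and $\mathcal R_{21}\doteq\eps R''$, where $\|R'\|_\omega\le K^{O(1)}/h$. Moreover, for each edge $uv$, taken in either order,
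\[
s^{k+1}_{uv}\,(R'+\Omega R'')_{uv}\ge K^{-O(1)}\omega^{\ell(v)}/h .
\]
\end{lemma}

\begin{proof}
Put $Q=\mathcal G\mathcal R$. Then $QQ^\top=\mathcal G$, the matrix $Q^\top D$ is symmetric, and $\mathcal R=Q^{-\top}$. Regard $\eps$ as a variable. At $\eps=0$ we have $Q=\mathcal R=I$. The eigenvalues of $D\mathcal GD$ lie between $1/2$ and $2^{O(T)}$, so the first three derivatives of $Q$ and $\mathcal R$ are bounded by $2^{O(T)}$. Replacing $\eps$ by $-\eps$ conjugates these matrices by $I\oplus(-I)$. Hence Taylor expansion gives
\[
Q_{11}\doteq I+\eps^2\Delta,\qquad Q_{12}\doteq\eps Q_1,\qquad Q_{21}\doteq\eps Q_2^\top .
\]
Comparing coefficients, we get
\[
Q_1+Q_2=\Omega,\qquad hQ_2=HQ_1,\qquad\Delta+\Delta^\top=\Xi-Q_1Q_1^\top=:\Psi,\qquad H\Delta=\Delta^\top H .
\]
Inverting $Q^\top$ gives $R'=Q_2Q_1^\top-\Delta^\top$ and $R''=-Q_1^\top$. Therefore $R'+\Omega R''=\Delta-\Xi$, which equals $\Delta$ on the edges.

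Multiplication by $A=A(\bs^k)$, on either side, increases $\|\cdot\|_\omega$ by at most a constant factor. We may thus expand $Q_1Q_1^\top=(I+H/h)^{-1}\Omega^2(I+H/h)^{-1}$ in a Neumann series in this norm. By the definitions of $\Omega$ and $\Xi$,
\begin{equation}\label{eq:Psi}
\Big\|\Psi-\frac{\bar\lambda}h\Phi(\bs^k)\Big\|_\omega=O(\lambda_R^2/h^2).
\end{equation}
Put $\tilde\Delta=\Lambda^{1/2}\Delta\Lambda^{-1/2}$. Since $H\Delta$ is symmetric, so is $(I+A/\sqrt m)\tilde\Delta$. Hence $\|\tilde\Delta-\tilde\Delta^\top\|_\omega\le C_1m^{-1/2}\|\tilde\Delta\|_\omega$, where $C_1$ does not depend on $m$. Next,
\[
\tilde\Psi_{uv}:=\frac{\sqrt{\lambda_u\lambda_v}}{\lambda_u+\lambda_v}\Psi_{uv}
=\frac{\lambda_v\tilde\Delta_{uv}+\lambda_u\tilde\Delta_{vu}}{\lambda_u+\lambda_v}
\]
is a convex combination of $\tilde\Delta_{uv}$ and $\tilde\Delta_{vu}$. So $\|\tilde\Delta-\tilde\Psi\|_\omega\le2C_1m^{-1/2}\|\tilde\Psi\|_\omega$ for large $m$. As $\Phi$ is odd, \eqref{eq:Psi} now yields
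\[
\Big\|\frac{h(\lambda_L+\lambda_R)}{\lambda_L\lambda_R}\,\tilde\Delta-\Phi(\bs^k)\Big\|_\omega\le2C_1m^{-1/2}\|\Phi(\bs^k)\|_\omega+o(1).
\]
The norm $\|\Phi(\bs^k)\|_\omega$ is bounded by an absolute constant. Fix $m$ so that the right side is below $\omega/2$. Then \eqref{eq:net} gives the last claim. Finally, both $\Delta$ and $Q_2Q_1^\top=HQ_1Q_1^\top/h$ have $\|\cdot\|_\omega$-norm at most $K^{O(1)}/h$, which bounds $R'$.
\end{proof}

\subsection{Encoding the states as sign matrices}

Let $W$ be the symmetric Sylvester--Hadamard matrix of order $m$, and let $O_m=W/\sqrt m$, so that $O_m^2=I$. For a matrix $Q$ indexed by $\mathcal V$, with even part $Q_e$ and odd part $Q_o$, put
\[
\iota(Q)=(Q_e\otimes I_m+Q_o\otimes O_m)\otimes I_r .
\]
This is $Q\otimes I_{mr}$ conjugated by a fixed orthogonal matrix, so $\iota$ respects products, transposes and square roots. Let $g=m|\mathcal V|=O(T)$. An index $\alpha=(v,k)\in\mathcal V\times[m]$ has the side of $v$, and $\lambda_\alpha=\lambda_v$.

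\emph{Columns.} We divide the $K$ columns of $S$ into \emph{groups}. For each $\alpha$ there is a \emph{block} of $2r$ groups, each of size $\lambda_\alpha$. They are indexed by $(t,\sigma)\in\mathbb Z_r\times\{\pm1\}$, and each column $j$ of the group $(t,\sigma)$ has the label $\bb_j=(\be_t+\sigma\be_{t+1})/2\in\R^r$. The other columns form groups of size two, and one group of size one if $K$ is odd.

Let $B_0\in\R^{gr\times K}$ have $\lambda_\alpha^{-1/2}\bb_j$ in the rows of $\alpha$ and column $j$, for each $j$ in block $\alpha$, and zeros elsewhere. Its rows are orthonormal. The orthogonal complement of its row space has an orthogonal basis of $\{0,\pm1\}$-vectors, which we call \emph{tiles}:
\begin{itemize}
\item On each group, the rows of the Sylvester--Hadamard matrix of that order, omitting the constant row if the group lies in a block. These include the \emph{alternating tile} $(1,-1,1,\dots)$ of the group.
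\item In each block $\alpha$, the $r$ vectors $\boldsymbol\nu_{\alpha t}$ that equal $1$ on the groups $(t,1),(t,-1),(t-1,-1)$, equal $-1$ on the group $(t-1,1)$, and vanish elsewhere.
\end{itemize}
Let the rows of $B_1$ be the normalized constant tiles of $gr$ groups of size two, and let the rows of $B_2$ be the other normalized tiles. Let $B_*$ stack $B_1,B_2$, and let $B$ stack $B_0,B_1,B_2$. Then $B$ is orthogonal.

\emph{Background rows.} Let $K'$ be the least power of two with $K'\ge K$. A tile, together with the alternating tiles of all groups outside its support, covers each column exactly once. Assign to these tiles distinct columns of a Hadamard matrix of order $K'$, and form the $K'$ corresponding signed sums. Doing this for every tile gives a \emph{batch} of $(K-gr)K'$ rows in $\{\pm1\}^K$.

Let $n_0\ge K$ be the least integer such that $n-n_0$ is a multiple of the batch size, say $N$ times it. Then $n_0=O(K^2)$. Write $X=[X_0,X_1]$, where $X_0$ contains the first $n_0$ samples. The rows of $S$ that belong to $X_1$ form a matrix $S_{\rm bg}$ consisting of $N$ copies of the batch. Each copy is multiplied by a sign, to be chosen later. Whatever these signs are, the cross terms between tiles cancel, so
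\[
S_{\rm bg}^\top S_{\rm bg}=B_*^\top H_*^2B_*,\qquad H_*=hI_{gr}\oplus H_2,\qquad h=\sqrt{2NK'} .
\]
Here $H_*$ is diagonal, with diagonal entries $\sqrt n\,K^{\pm O(1)}$. The matrix $J=S_{\rm bg}B_*^\top H_*^{-1}$ has orthonormal columns. Passing from $S_{\rm bg}$ to $JB_*$ divides each tile by its entry of $H_*$. Therefore
\begin{equation}\label{eq:J}
\sgn(JB_*)=S_{\rm bg},\qquad|(JB_*)_{ij}|=K^{\pm O(1)}/\sqrt n .
\end{equation}

\emph{Foreground rows.} An \emph{assignment} places some of the first $n_0$ samples in \emph{classes} $\alpha\in\mathcal V\times[m]$ and gives each of them a \emph{pattern} $\ba_i\in\mathbb Z^r$. The other samples of $X_0$ are \emph{idle}. We require three properties.
\begin{itemize}
\item Each pattern lies in $\{\pm1\}^r$, or is $\pm2\be_t$, or is $2(\be_t\pm\be_{t'})$ with $t-t'$ even and nonzero. Thus $\ba_i^\top\bb_j\in\{0,\pm1\}$.
\item Each class splits into pairs with equal patterns, called \emph{twins}.
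\item In each class $\alpha$ we have $\sum_i\ba_i\ba_i^\top=\lambda_\alpha I$.
\end{itemize}
Let row $i$ of $P_0\in\R^{n_0\times gr}$ have $\lambda_\alpha^{-1/2}\ba_i^\top$ in the columns of its class $\alpha$, and zeros elsewhere. Put
\[
P=P_0(I\otimes O_m\otimes I_r),\qquad V=X_0P,\qquad S_1(\bs)=P\,\iota(H(\bs))B_0 .
\]
Then $P^\top P=I$. For $i$ in class $(u,k)$ and $j$ in block $(v,l)$,
\[
S_1(\bs)_{ij}=\begin{cases}W_{kl}\,\ba_i^\top\bb_j&\text{if }u=v,\\ s_{uv}\,\ba_i^\top\bb_j&\text{if $uv$ is an edge and }k=l,\end{cases}
\]
and all other entries vanish. Nonzero entries of the first kind are \emph{anchors}, and those of the second kind are \emph{moving}.

The zeros of row $i$ occupy whole groups and do not depend on $\bs$. Fill these groups with their alternating tiles, and reverse the filling in one member of each pair of twins. Call the matrix of fillings $S_0$. Its rows lie in the row space of $B_2$, and $P^\top S_0=0$. The sign matrix of the state $\bs$ is
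\[
S(\bs)=\begin{pmatrix}S_1(\bs)+S_0\\ S_{\rm bg}\end{pmatrix}\in\{\pm1\}^{n\times K}.
\]
Put $Z=X_1J+X_0S_0B_*^\top H_*^{-1}$, and split it as $Z=[Z_1,Z_2]$ according to $B_1,B_2$. Then
\begin{equation}\label{eq:XS}
XS(\bs)=[V,Z_1,Z_2]\,\big(\iota(H(\bs))\oplus hI\oplus H_2\big)\,B .
\end{equation}

\subsection{Fitting the encoding to the data}

We need $[V,Z_1]$ to have Gram matrix $\mathcal G$, lifted blockwise by $\iota$. We also need to cancel the noise at every moving entry. The second task is the harder one, since each sample has many moving entries. Our labels reduce it to one equation per sample and block, while there are $2^r$ patterns to choose from. Below, Lemma \ref{lem:gram} is always used with $\zeta=\eps^3$.

\begin{proposition}\label{prop:fore}
With probability $1-o(1)$, there are an assignment and a matrix $Y\in\R^{n_0\times K}$, with rows in the span of the tiles $\boldsymbol\nu_{\alpha t}$, such that
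\begin{gather*}
V^\top V\doteq\iota(I+\eps^2\Xi),\qquad P^\top Y\doteq0,\qquad\|Y\|_F\le K^{O(1)}/\sqrt d,\\
(X_0^\top VB_0+Y)_{ij}\doteq0\quad\text{at every moving entry }(i,j).
\end{gather*}
\end{proposition}

\begin{proof}
Write $V=[V_L,V_R]$ according to the sides, and let $V_\alpha\in\R^{d\times r}$ be the part with index $\alpha$. The desired Gram matrix is $\Gamma_L\oplus\Gamma_R$, where both summands have the form $Q\otimes I_{mr}$. We use fewer than $K$ samples in total, and leave the others idle. First set aside $rN_2$ \emph{reserve} samples for each class of side $R$.

\emph{Step 1: side $L$.} For each class of side $L$ and each $t$, take $\lambda_L/8$ pairs of twins, and give the $l$-th pair the pattern $2\xi_l\be_t$. Then $V_L$ is a signed sum of $\lambda_L/8$ independent, identically distributed Gaussian matrices, and it has independent $N(0,1/d)$ entries for each fixed $\xi$. Apply Lemma \ref{lem:gram} with $\Pi$ projecting onto the span of the reserve, $G^*=0$, $\Gamma=\Gamma_L$ and $\rho=1$. It gives $\log(1/\mu)\le N_2^2=o(\sqrt{\lambda_L})$. By Lemma \ref{lem:hit}, with probability $1-o(1)$ some $\xi$ achieves
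\begin{equation}\label{eq:step1}
V_L^\top V_L\doteq\Gamma_L,\qquad V_L^\top\bx_i\doteq0\quad\text{for all reserve samples }i .
\end{equation}

\emph{Step 2: patterns on side $R$.} For a sample $i$ not yet used and an index $\alpha$ of side $L$, put $\by_{i\alpha}=V_\alpha^\top\bx_i$. For $\ba\in\{\pm1\}^r$ and $\by\in\R^r$, define $\mathbf c=\mathbf c(\ba,\by)$ by $c_1=0$ and
\begin{equation}\label{eq:c}
a_{t+1}c_{t+1}=a_tc_t+\tfrac12(a_ty_t+a_{t+1}y_{t+1})\qquad(1\le t<r).
\end{equation}
Then $\|\mathbf c\|_\infty\le\|\by\|_1$ and $\mathbf c(-\ba,\by)=\mathbf c(\ba,\by)$. By summation, \eqref{eq:c} also holds cyclically for $t=r$, up to the error $|\ba^\top\by|$. For each sample that receives a pattern in this step, let its row of $Y$ be
\[
\lambda_L^{-1/2}\sum_{\alpha\text{ of side }L}\ \sum_tc_t(\ba_i,\by_{i\alpha})\,\boldsymbol\nu_{\alpha t}.
\]
All other rows of $Y$ are zero. Fix such an $i$ and $\alpha$, and drop these indices. On the group $(t,\sigma)$ of block $\alpha$,
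\[
\lambda_L^{1/2}(X_0^\top VB_0+Y)_{ij}=\tfrac12(y_t+\sigma y_{t+1})+c_t-\sigma c_{t+1}.
\]
A moving entry has $\sigma=a_ta_{t+1}$. By \eqref{eq:c}, all moving entries of row $i$ are therefore $\doteq0$, provided that
\begin{equation}\label{eq:row}
\ba_i^\top\by_{i\alpha}\doteq0\quad\text{for all $\alpha$ of side }L.
\end{equation}

A \emph{squad} consists of eight new samples for each class of side $R$. A \emph{seed} $\ba\in\{\pm1\}^r$ gives the pattern $\ba$ to four samples of each class, and the pattern $((-1)^ta_t)_t$ to the other four. It adds $8I+8w(\ba)$ to $\sum\ba_i\ba_i^\top$ in each class. Here $w(\ba)_{tt'}=a_ta_{t'}$ if $t-t'$ is even and nonzero, and $w(\ba)_{tt'}=0$ otherwise.

We accept squads in rounds. Let $D$ be the sum of $w(\ba)$ over the squads accepted so far. For uniform $\ba$, the variable $z=\langle D,w(\ba)\rangle$ has mean zero and variance $v^2=2\|D\|_F^2$. Bonami's inequality \cite[Chapter 9]{OD} gives $\E z^4\le81v^4$. Thus $\E\max\{-z,0\}=\frac12\E|z|\ge v/18$ by H\"older's inequality, and $\Pr(z\le-v/36)\ge c_0:=36^{-2}$ by Cauchy--Schwarz. Call these seeds \emph{balancing}.

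Let $\bar V=V_L(V_L^\top V_L)^{-1/2}$ and $\bar\by_{i\alpha}=\bar V_\alpha^\top\bx_i$. These vectors have independent $N(0,1/d)$ entries, and we may assume that all have norm at most $1$. Since $V_L\doteq\bar V\Gamma_L^{1/2}$ and $\Gamma_L$ has the form $Q\otimes I_{mr}$, it suffices to obtain \eqref{eq:row} with $\bar\by$ in place of $\by$. For one squad, the $O(g^2)$ numbers $\sqrt{d/r}\,\ba_i^\top\bar\by_{i\alpha}$ form a signed sum of $r$ Gaussian vectors, whose signs are the entries of the seed. Apply Lemma \ref{lem:hit} to the centered cube of half-width $\eps^3$, with empty events for the seeds that are not balancing. Here $\log(1/\mu)=O(T^4)=o(\sqrt r)$. So each new squad independently has a balancing seed satisfying \eqref{eq:row} with probability at least $c_0^2/2$.

In one round we examine $N_1$ new squads. Except with probability $e^{-\Omega(N_1)}$, at least $c_0^2N_1/4$ of them have such a seed. For each of these squads, record the matrices
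\begin{equation}\label{eq:record}
\sum_i\ba_i\by_{i\alpha}^\top\qquad\text{and}\qquad\sum_i\ba_i\mathbf c(\ba_i,\by_{i\alpha})^\top
\end{equation}
for each $\alpha$ of side $L$ and each class of side $R$, the sums running over its eight samples in that class. A record has $O(g^2r^2)$ entries, each of size $O(r)$. The subset sums of the records occupy at most $2^{O(g^2r^2T^2)}=2^{o(N_1)}$ cubes of side $\eps^3$. Two different subsets therefore have sums in the same cube, and their difference is a nonempty signed subset with sum $\doteq0$.

Accept the squads in this subset, multiplying each seed by its sign. Negating a seed negates its record and preserves both $w(\ba)$ and \eqref{eq:row}. Hence the sums \eqref{eq:record}, taken over all squads accepted in the round, are $\doteq0$. This remains true if all seeds of the round are negated together.

If $l\le N_1$ squads are accepted, then $\|D\|_F^2$ increases by at most $l^2r^2-l\|D\|_F/18$. Thus $\|D\|_F=O(N_1r^2)$ at all times. Stop as soon as the total number $l_*$ of accepted squads satisfies $8l_*\ge\lambda_R-N_2$. There are at most $\lambda_R$ rounds, so all of them succeed with probability $1-o(1)$.

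Now use the reserve in each class of side $R$. For $t<t'$, give $|D_{tt'}|$ pairs of twins the pattern $2(\be_t-\sgn(D_{tt'})\be_{t'})$. This makes $\sum\ba_i\ba_i^\top$ diagonal. Its diagonal entries are multiples of $8$, and they are at most $\lambda_R-N_2+O(N_1r^3)\le\lambda_R$. Add twins with patterns $2\be_t$ until the sum equals $\lambda_RI$. Comparing traces shows that at most $rN_2/4$ reserve samples are needed. We now have a valid assignment.

\emph{Step 3: signs on side $R$.} It remains to choose one sign for each round so that
\begin{equation}\label{eq:step3}
V_R^\top V_R\doteq\Gamma_R,\qquad V_R^\top\bx_i\doteq0\quad\text{for all samples $i$ of side }L .
\end{equation}
The factor $I\otimes O_m\otimes I_r$ does not affect these conditions, so we omit it. Write $V_R=V'+V''$, where $V'$ comes from the reserve and $V''$ from the squads. Let $\mathcal N$ be the orthogonal complement of the range of $V_L$. By \eqref{eq:step1} and the first sums in \eqref{eq:record}, both matrices are $\doteq$ their projections on $\mathcal N$, for any choice of the signs.

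Step 2 did not use the components of the squad samples in $\mathcal N$, so these are still independent Gaussians. Let $\Sigma$ be the sum of $\ba_i\ba_i^\top/\lambda_R$ over the squad samples of one class. It is the same for all classes, and $I/2\preceq\Sigma\preceq I$. The projection of $V''$ on $\mathcal N$ is $G(I\otimes\Sigma^{1/2})$, where $G$ has independent $N(0,1/d)$ coordinates. After stacking the classes vertically, $\sqrt d\,G$ is a signed sum over the rounds as in Lemma \ref{lem:hit}, with $r$ columns and $\theta=O(N_1r/\lambda_R)$.

Let $\mathcal L$ be the span of the samples of side $L$, and write $\Pi_{\mathcal L}$ for the projector onto it. Put $\tilde V=(I-\Pi_{\mathcal L})V'$. Let $\Pi$ project onto the intersection of $\mathcal N$ with the span of $\mathcal L$ and the reserve. Use Lemma \ref{lem:gram} in the space $\mathcal N$, with
\[
G^*=-\Pi_{\mathcal L\cap\mathcal N}V'(I\otimes\Sigma^{-1/2}),\qquad
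\Gamma=(I\otimes\Sigma^{-1/2})(\Gamma_R-\tilde V^\top\tilde V)(I\otimes\Sigma^{-1/2}).
\]
On its event, $V_R\doteq\tilde V+(I-\Pi)G(I\otimes\Sigma^{1/2})$, and this implies \eqref{eq:step3}. Apply \eqref{eq:orth} to the samples of side $L$ together with the reserve. It shows that $\|\Pi_{\mathcal L}V'\|_F$ and $\|\tilde V^\top\tilde V-I\otimes(I-\Sigma)\|_F$ are $O(gr\sqrt{\lambda_L/d})$. We may thus take $\rho=\lambda_L$, which gives $\log(1/\mu)\le\lambda_L^4$. Then $\kappa=o(1)$ in Lemma \ref{lem:hit}, and suitable signs exist with probability $1-o(1)$.

Finally, \eqref{eq:step1} and \eqref{eq:step3} give the Gram matrix of $V$. They also give the last claim for the reserve and for side $L$, while \eqref{eq:row} gives it for the squads. The second sums in \eqref{eq:record} give $P^\top Y\doteq0$. By \eqref{eq:orth} for $X_0$, we have $\|\by_{i\alpha}\|\le K^{O(1)}/\sqrt d$, which bounds $Y$.
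\end{proof}

Fix an $X_0$ for which Proposition \ref{prop:fore} and \eqref{eq:orth} hold. Put
\[
E=X_0^\top V-P=(X_0^\top X_0-I)P,\qquad\eta=d^{-1/2}+\|EB_0+Y\|_F .
\]
Both $\|E\|_F$ and $\eta$ are at most $K^{O(1)}/\sqrt d$. The background now supplies the correction $Y$ and holds the fillings in place.

\begin{proposition}\label{prop:back}
With probability $1-o(1)$ over $X_1$, the signs of the batches can be chosen so that
\begin{equation}\label{eq:Z}
Z^\top Z\doteq I,\qquad X_0^\top Z_1\doteq\eps P\,\iota(\Omega),\qquad X_0^\top Z_2\doteq(Y+\eta S_0)B_2^\top,
\end{equation}
and every row of $X_1^\top[V,Z]-[0,J]$ has norm at most $K^{O(1)}/\sqrt d$.
\end{proposition}

\begin{proof}
The matrix $G=X_1J$ is a signed sum of $N=nK^{-O(1)}$ independent, identically distributed Gaussian matrices. For fixed signs it has independent $N(0,1/d)$ entries. Let $Y^*$ be the value prescribed for $X_0^\top Z$ in \eqref{eq:Z}, and let $Z^*=X_0(X_0^\top X_0)^{-1}Y^*$. Use Lemma \ref{lem:gram} with $\Pi$ projecting onto the range of $X_0$, and with
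\[
G^*=Z^*-X_0S_0B_*^\top H_*^{-1},\qquad\Gamma=I-Z^{*\top}Z^*,\qquad\rho=K^{O(1)}\sqrt{d/n}.
\]
Its event implies \eqref{eq:Z}. Since $d\le n^{1.4}$, we get $\log(1/\mu)/\sqrt N\le K^{O(1)}n^{-0.1}=o(1)$.

Now fix the signs, and condition on a value of $G$ in this event. This determines $Z$. We have $X_1=GJ^\top+X_1(I-JJ^\top)$. The second term is independent of $G$, and its columns are centered Gaussians with covariance at most $I/d$. With conditional probability $1-ne^{-\Omega(K^2)}$, their projections onto the range of $[V,Z]$ all have norm at most $K/\sqrt d$.

For the first term, note that $\|G-Z\|_F\le K^{O(1)}/\sqrt n$. Also $\|V^\top Z\|_F\le2^{O(T)}\eps$, by \eqref{eq:Z}, $P^\top S_0=0$ and $P^\top Y\doteq0$. The rows of $J$ have norm at most $K^{O(1)}/\sqrt n$. Hence the rows of $JG^\top[V,Z]-[0,J]$ have norm at most $K^{O(1)}/n\le K^{O(1)}/\sqrt d$.

Thus, for each choice of signs, all conclusions hold on a subevent of probability $(1-o(1))\mu$. Lemma \ref{lem:hit} completes the proof.
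\end{proof}

\subsection{The long run}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix the assignment and the signs given by Propositions \ref{prop:fore} and \ref{prop:back}. These choices do not depend on the state. Let $k<2^{T+2}$. We show that $XS(\bs^k)$ has rank $K$, and that its polar factor $U$ satisfies
\begin{equation}\label{eq:sim}
\sgn(X^\top U)=S(\bs^{k+1}).
\end{equation}
Multiplying \eqref{eq:Z} by $P^\top$ gives $V^\top Z_1\doteq\eps\iota(\Omega)$ and $V^\top Z_2\doteq0$. So the Gram matrix of $[V,Z_1,Z_2]$ is $\doteq\iota(\mathcal G)\oplus I$, where $\iota$ acts on each block. In particular, \eqref{eq:XS} has rank $K$. The middle factor of \eqref{eq:XS} has eigenvalues between $1$ and $2^{O(T)}$. The formula for the polar factor therefore gives
\begin{equation}\label{eq:U}
U\doteq[V,Z_1,Z_2]\,\big(\iota(\mathcal R)\oplus I\big)\,B,
\end{equation}
with $\mathcal R$ as in Lemma \ref{lem:polar}. We check the signs of $X^\top U$ case by case. Recall that $d\ge n^{1.1}$ and $n\ge K^C$ with $C$ large, and that $\|X\|_2=O(1)$ by \eqref{eq:orth}.

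\emph{Background entries.} Since $\|\mathcal R-I\|_F\le2^{O(T)}\eps$, Proposition \ref{prop:back} shows that each entry of $X_1^\top U$ is within $K^{O(1)}/\sqrt d$ of the entry of $JB_*$. By \eqref{eq:J}, $\sgn(X_1^\top U)=S_{\rm bg}$.

\emph{Anchors and fillings.} Up to an error of $2^{O(T)}\eps$, the matrix $X_0^\top U$ equals
\[
PB_0+(EB_0+Y)+\eta S_0 .
\]
At an anchor, $PB_0$ has the sign of the anchor and magnitude at least $1/(\sqrt m\lambda_R)$, so it dominates. Elsewhere $PB_0$ vanishes. At a filling, the term $\eta S_0$ exceeds the middle term in magnitude by at least $d^{-1/2}$. These signs are therefore reproduced.

\emph{Moving entries.} In the columns of the blocks, $B_1$ vanishes. There \eqref{eq:U}, \eqref{eq:Z} and Lemma \ref{lem:polar} give
\[
X_0^\top U\doteq\big(X_0^\top VB_0+Y+\eta S_0\big)+\eps^2P\,\iota(R'+\Omega R'')B_0+\eps^2E\,\iota(R')B_0 .
\]
Let $(i,j)$ be moving, with $i$ in class $(u,l)$ and $j$ in block $(v,l)$. The first term is $\doteq0$ at this entry, by Proposition \ref{prop:fore}. Since $O_m^2=I$, the second term equals
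\[
\eps^2\bar\lambda^{-1}(R'+\Omega R'')_{uv}\,\ba_i^\top\bb_j .
\]
By Lemma \ref{lem:polar}, it has sign $s^{k+1}_{uv}\ba_i^\top\bb_j$ and magnitude at least $\eps^2\omega^{\ell(v)}K^{-O(1)}/h$. The third term involves only column $v$ of $R'$, so its magnitude is at most $\eps^2\omega^{\ell(v)}K^{O(1)}/(h\sqrt d)$. The second term dominates both the third term and the error $2^{O(T)}\eps^3$. This proves \eqref{eq:sim}.

By \eqref{eq:sim}, the open set $\{U^0:\sgn(X^\top U^0)=S(\bs^1)\}$ is nonempty. From any of its points, NGA produces $S^k=S(\bs^{k+1})$ for all $k<2^{T+2}$. For $k\le2^T$ we have $S^{k+1}\ne S^k$, so
\[
F(U^{k+1})>\langle XS^k,U^{k+1}\rangle\ge F(U^k).
\]
Finally, $S^k$ is the only subgradient at $X^\top U^k$, and $U^{k+1}\ne U^k$ is the only polar factor of $XS^k$. Hence $U^k$ is not a FOC point.
\end{proof}

In the \emph{smoothed model}, $\bx_i=\bar\bx_i+\sigma\mathbf g_i$, where $\|\bar\bx_i\|\le1$ and the $\mathbf g_i$ are independent standard Gaussian vectors. As in \cite{AMR}, the smoothed complexity is the maximum over the means $\bar\bx_i$ of the expected length of the longest run.

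\begin{corollary}\label{cor}
For no $\sigma>0$ is the smoothed complexity of NGA bounded by a polynomial in $n,d,K$. Moreover, the following hold for the data and initial points of Theorem \ref{th:main}.
\begin{enumerate}
\item The quantity $\tau_0$ of \cite{Yang} is at most $2^{-K^c}F^{\max}$.
\item For all small enough proximal and extrapolation parameters, depending on $X$ and $U^0$, PAMe \cite{WLS} and the variants $S$-PNGA and $S$-PAMe \cite{Yang}, started from $(U^0,S^0)$, change their sign variable at least $\lfloor2^{K^c}\rfloor$ times.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, take all $\bar\bx_i=0$ and use scale invariance. Each step of the run changes a sign at a nonzero entry of $X^\top U^{k+1}$, so it increases $F$ by at least $\tau_0$. This gives item 1. The three algorithms reduce to NGA when their parameters vanish. The polar factor is continuous at matrices of full rank, and $\sgn$ is locally constant at matrices without zero entries. Item 2 follows by induction over the finitely many steps.
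\end{proof}

\section{F-NGA and Polynomial-Step Convergence}\label{sec:upper}

The steps constructed above gain little because many simultaneous flips cancel. We now show that a single flip always gains a definite amount. It is therefore enough to compare the NGA step with one flip. Discard zero samples, start from any $S^0\in\{\pm1\}^{n\times K}$, and iterate as follows.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
(F-NGA)
\begin{enumerate}
\item Compute $U^{k+1}=\PD(XS^k)$ and $\mathcal I=\{(i,j):S^k_{ij}\,\bx_i^\top\bu_j^{k+1}\le0\}$. If $\mathcal I$ is empty, output $U^{k+1}$.
\item Obtain $S'$ from $S^k$ by flipping all entries in $\mathcal I$, and $S''$ by flipping any one of them.
\item Let $S^{k+1}$ maximize $\|XS\|_*$ over $S\in\{S',S''\}$.
\end{enumerate}
\end{minipage}}
\end{center}

Apart from the treatment of ties, $S'$ is the NGA update. An iteration needs two polar decompositions instead of one. For $K=1$, the next lemma is just the expansion of a square that underlies bit flipping \cite{MKCP}. A plane rotation gives the same inequality for all $K$.

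\begin{lemma}\label{lem:flip}
Let $U=\PD(C)$, where $C\in\R^{d\times K}$ has any rank, and let $\by^\top\bu_j\ge0$. Then $\|C+\by\be_j^\top\|_*^2\ge\|C\|_*^2+\|\by\|^2$.
\end{lemma}

\begin{proof}
The case $d=1$ is immediate. Otherwise write $C=UH$ and $\by=a\bu_j+b\mathbf v$, where $a,b\ge0$ and $\mathbf v$ is a unit vector orthogonal to $\bu_j$. Let $Q$ rotate the plane of $\bu_j$ and $\mathbf v$ by the angle $\varphi$, from $\bu_j$ toward $\mathbf v$, and fix its orthogonal complement. Then $(Q+Q^\top)/2\succeq\cos\varphi\,I$. Since $H\succeq0$, it follows that $\langle C,QU\rangle\ge\cos\varphi\,\tr H$. Hence
\[
\|C+\by\be_j^\top\|_*\ge\langle C+\by\be_j^\top,QU\rangle\ge(\|C\|_*+a)\cos\varphi+b\sin\varphi .
\]
The maximum of the right side over $\varphi$ has square $(\|C\|_*+a)^2+b^2\ge\|C\|_*^2+\|\by\|^2$.
\end{proof}

\begin{theorem}[Polynomial-step convergence of F-NGA]\label{th:upper}
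For every $K\le d$, every $S^0$ and every choice of polar factors, the following statements hold.
\begin{enumerate}
\item F-NGA outputs a local maximizer of \eqref{prob}, which is also a FOC point. The number of updates is at most
\[
\frac{(F^{\max})^2}{4\min_i\|\bx_i\|^2}\le\frac K4\left(\frac{\sum_i\|\bx_i\|}{\min_i\|\bx_i\|}\right)^2 .
\]
For samples of equal length this is at most $Kn^2/4$.
\item For $d\ge3$, its smoothed complexity is $O\big(Kn^3(1+1/(d\sigma^2))\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: If $S''$ flips the entry $(i,j)$, apply Lemma \ref{lem:flip} with $\by=-2S^k_{ij}\bx_i$. This gives
\[
\|XS^{k+1}\|_*^2\ge\|XS''\|_*^2\ge\|XS^k\|_*^2+4\|\bx_i\|^2 .
\]
On the other hand, $\|XS\|_*\le F^{\max}\le\sqrt K\sum_i\|\bx_i\|$ for every sign matrix $S$. The bound on the number of updates follows. At termination, $S^k=\sgn(X^\top U^{k+1})$, so $U^{k+1}$ is a FOC point. As $X^\top U^{k+1}$ has no zero entry, all nearby $U\in\st(d,K)$ satisfy
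\[
F(U)=\langle XS^k,U\rangle\le\langle XS^k,U^{k+1}\rangle=F(U^{k+1}).
\]

Item 2: The bound in item 1 is at most $\frac{Kn}4\sum_{i,l}\|\bx_l\|^2/\|\bx_i\|^2$. We have $\E\|\bx_l\|^2\le1+d\sigma^2$. A noncentral $\chi^2$ variable stochastically dominates the central one, so $\E\|\bx_i\|^{-2}\le1/((d-2)\sigma^2)$. Independence for $i\ne l$ gives the claim.
\end{proof}

For the data of Theorem \ref{th:main}, the lengths of the samples agree up to a factor $1+o(1)$ with high probability. F-NGA then needs only $O(Kn^2)$ updates, including from the initial points at which NGA needs $2^{K^c}$.

\section{Conclusions}\label{sec:con}

Finite-step convergence of NGA cannot be strengthened to a polynomial bound for all initial points by assuming full rank, absence of ties, good conditioning, or Gaussian noise in the data. With all four present, there are runs of length $2^{K^c}$. One trial flip per iteration removes the obstruction. It yields an exact local maximizer for every $K$, in polynomially many steps on normalized or perturbed data.

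The lower bound is asymptotic, and the proof gives a very small exponent $c$. Its initial points depend on the data, as the definition of smoothed complexity allows. It therefore does not contradict the fast convergence seen in experiments. It remains open whether NGA takes polynomially many steps from a uniformly random point or from the ordinary PCA solution. Our construction also uses $d>n$ to keep the background signs stable, and we have not settled the case $n\gg d$ with growing $K$.

\end{document}
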